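# Rates for Markov-Constrained Covariance Estimation by Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov property can replace smoothness as the structural assumption in covariance estimation for functional data. Naepels and Panaretos (2026) stated a mean-square error bound for this problem under irregular and noisy sampling, with an argument that tracks errors through a product of regression coefficients. We derive the bound from one second-moment computation and the triangle inequality. A correction is unavoidable: we show that the bound is false for their binned estimator, even for noise-free Brownian data. It holds, under the same hypotheses and in a sharper form, for the least-squares projection of a binned covariance onto the Markov class. For synchronous noise-free data no correction is needed: their estimator is a conditional expectation of the empirical covariance, and Jensen's inequality gives the bound. We also show that their endpoint characterization of the Markov property holds only vacuously.

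## 1 Introduction

### 1.1 Markov structure and the propagation of errors

Covariance estimation from discretely observed curves usually proceeds by smoothing products of observations (Yao et al., 2005). The resulting rates are well understood, from sparse to dense designs (Li and Hsing, 2010; Zhang and Wang, 2016). In multivariate analysis, a different source of parsimony is conditional independence (Dempster, 1972; Lauritzen, 1996).

Naepels and Panaretos (2026), henceforth NP, bring the second viewpoint to functional data. They estimate the covariance $K$ of a Gaussian Markov process by multiplying regression coefficients between $p$ consecutive bins. Their main result (Theorem 4.1) concerns $n$ curves, each observed at $r$ random times with noise variance $\nu^2$. It asserts that, for bounded $p/n$, their estimator satisfies

$$
\Big(\mathbb E\|\widehat K-K\|_2^2\Big)^{1/2}\le M\Big[\frac pn\Big(1\vee\frac{p^2}{r^2}\Big)\Big(w\Big(\frac2p\Big)+C\nu^2\Big)\Big]^{1/2}+\frac L{\sqrt n}+w\Big(\frac2p\Big). \tag{1}
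$$

Here $w$ is the modulus of continuity of $K$, and $M,C,L$ do not depend on $n,r,p$. Their argument, the only one we know of, combines an error recursion with three lemmas. These concern the correlations of the coefficients, their variances, and negative moments of the bin counts.

A product of $p$ coefficients is fragile, because a bias of order $1/p$ in each factor does not disappear in the limit. Binning creates such a bias, so the theorem cannot be proved for the estimator as NP define it. Inequality (1) nevertheless has a short proof once the Markov constraint is imposed by projection.

### 1.2 Contributions

- **A short proof of the rate.** We prove (1) for a projection estimator (Theorem 3.1). We assume only what NP assume, keep the coefficient one in front of $w(2/p)$, and drop the restriction on $p/n$. A closed-form variant attains the same rates (Proposition 3.5).

- **The scope of the original estimator.** Under irregular designs, the estimator of NP violates (1) (Proposition 2.1). Under synchronous noise-free designs it satisfies a stronger inequality, which follows from a reflection symmetry (Theorem 3.4).

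- **The endpoint characterization.** The other principal result of NP, their Theorem 5.3, holds because its hypotheses are incompatible (Proposition 4.1). Without the hypothesis responsible, it is false (Proposition 4.2).

The tools are classical. Discarding squared observations to remove noise is standard (Yao et al., 2005). Our variance computation is the usual count for U-statistics (Hoeffding, 1948), and its order agrees with Zhang and Wang (2016). Projecting a preliminary estimator onto a model is the minimum distance method (Wolfowitz, 1957), used for shape constraints by Mammen et al. (2001). Theorem 3.4 is a Rao–Blackwell argument (Blackwell, 1947). Complete proofs are given in the appendix, and none relies on a result of NP.

### 1.3 Background and notation

**Gaussian Markov processes.** We take $I=[0,1]$, the normalization implicit in (1). A centered Gaussian process with positive variances is Markov if and only if

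$$
K(s,t)K(u,u)=K(s,u)K(u,t)\qquad\text{for all } s\le u\le t \tag{2}
$$

(Doob, 1953). Let $\mathcal M$ be the set of continuous covariance kernels on $I^2$ that are positive on the diagonal and satisfy (2). In Sections 2 and 3, $X$ is a jointly measurable centered Gaussian process with covariance $K\in\mathcal M$. We write $W$ for standard Brownian motion.

**Observation scheme.** In the irregular regime we observe

$$
Y_{ia}=X_i(t_{ia})+u_{ia},\qquad 1\le i\le n,\quad 1\le a\le r,\quad r\ge2. \tag{3}
$$

The $X_i$ are copies of $X$, the times are uniform on $I$, and the errors are identically distributed with mean zero and finite variance $\nu^2$. All these quantities are independent. The bins $B_1,\dots,B_p$ are consecutive intervals of length $1/p$.

**Norms and constants.** For a random kernel $Z$, put $\|Z\|_{\rm rms}=(\mathbb E\|Z\|_2^2)^{1/2}$, where $\|\cdot\|_2$ is the $L^2$ norm. Let $\kappa=\max|K|$ and $\omega=\max K-\min K$, and define

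$$
w(\delta)=\sup\{|K(s,t)-K(s',t')|:\ |s-s'|+|t-t'|\le\delta\}.
$$

Using the Euclidean or maximum distance can only increase $w$, so our upper bounds also hold with those conventions.

## 2 Covariance estimators under the Markov constraint

### 2.1 The regression estimator and its bias

Let $Z_{ik}$ be the mean of the $m_{ik}$ observations of curve $i$ in $B_k$. Write $\operatorname{ave}_k$ for the average over curves observed in both $B_k$ and $B_{k+1}$. The estimator of NP is given by

$$
\hat\sigma_k^2=\operatorname{ave}_k\Big(Z_{ik}^2-\frac{\nu^2}{m_{ik}}\Big),\qquad
\hat\beta_{k+1}=\frac{\operatorname{ave}_k(Z_{ik}Z_{i,k+1})}{\hat\sigma_k^2},\qquad
\widehat K^{\rm M}(t_j,t_k)=\hat\sigma_j^2\prod_{l=j+1}^{k}\hat\beta_l \tag{4}
$$

for $j\le k$, at nodes $t_k\in B_k$. It is extended by symmetry and bilinear interpolation. The display for $\hat\beta_{k+1}$ in Section 3.3 of NP has a misprint in its normalization; (4) is the regression coefficient that their text describes.

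**Proposition 2.1.** *Suppose that $\nu\ge0$ is known, and consider either of the following cases.*

1. *$K(s,t)=1+s\wedge t$ and $r=p$.*
2. *$K(s,t)=\sigma(s)\sigma(t)$, $r=2$, and $p$ is a power of two, where $\sigma(t)=1+\sum_{m\ge0}2^{-m/2}\operatorname{dist}(2^mt,\mathbb Z)$.*

*There is $\varepsilon_0>0$ such that, for every sufficiently large $p$ and every choice of nodes,*

$$
\liminf_{n\to\infty}\|\widehat K^{\rm M}-K\|_2\ge\varepsilon_0\quad\text{almost surely.}
$$

*Consequently, (1) fails for $\widehat K^{\rm M}$, whatever the constants $M,C,L$.*

The proof in NP uses nodes for which each $\hat\beta_{k+1}$ converges to $K(t_k,t_{k+1})/K(t_k,t_k)$. Such nodes need not exist. In the first case this ratio always equals one, whereas averaging within bins lowers the variance and makes the limiting coefficients larger than one. The second case shows that having a single observation per bin does not remove the problem.

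### 2.2 The projection estimator

Let $\widetilde K$ be the step function whose value on $B_j\times B_k$ is

$$
\widetilde K_{jk}=\frac{p^2}{nr(r-1)}\sum_{i=1}^n\sum_{a\ne b}Y_{ia}Y_{ib}\,\mathbf 1\{t_{ia}\in B_j,\ t_{ib}\in B_k\}. \tag{5}
$$

The *projection estimator* is any measurably chosen $\widehat K^{\rm P}\in\mathcal M$ such that

$$
\|\widehat K^{\rm P}-\widetilde K\|_2\le\inf_{G\in\mathcal M}\|G-\widetilde K\|_2+n^{-1/2}. \tag{6}
$$

Such a choice exists: fix an $L^2$-dense sequence in $\mathcal M$ and take its first member satisfying (6). The estimator is a continuous Markov covariance. It requires no knowledge of $\nu$ or $w$, and empty bins need no special treatment.

## 3 Rates of convergence

### 3.1 Irregular and noisy observations

The analysis rests on two observations. Projection onto any set containing $K$ at most doubles the error. Moreover, $p\,w(2/p)\ge\omega$, so the first term of (1) is already large enough to cover the variance of the unconstrained estimator (5).

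**Theorem 3.1.** *Let $K\in\mathcal M$ and assume (3). For all $n,p\ge1$ and $r\ge2$,*

$$
\|\widehat K^{\rm P}-K\|_{\rm rms}\le\frac{2\sqrt3\,(\kappa+\nu^2)}{\sqrt n}\Big(1+\frac{2p}r\Big)+\frac1{\sqrt n}+w\Big(\frac2p\Big). \tag{7}
$$

*In particular, if $\omega+\nu^2>0$, then $\widehat K^{\rm P}$ satisfies (1) with*

$$
C=L=1,\qquad M=\frac{6\sqrt3\,(\kappa+\nu^2)}{\sqrt{\omega+\nu^2}}.
$$

The remaining case $\omega=\nu=0$ consists of constant curves observed without noise. A simple convention covers it.

**Corollary 3.2.** *Modify $\widehat K^{\rm P}$ by using a single bin whenever $Y_{i1}=Y_{i2}$ for all $i$. The modified estimator satisfies (1) for every $K\in\mathcal M$ and every $\nu\ge0$.*

If $K$ is $\alpha$-Hölder with $0<\alpha\le1$, taking $p\asymp(nr^2)^{1/(2+2\alpha)}$ in (7) gives the rate $n^{-1/2}+(nr^2)^{-\alpha/(2+2\alpha)}$. Table 1 compares it with the rates obtained by optimizing (1).

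| Design | From (1), $\nu>0$ | From (1), $\nu=0$ | From (7), any $\nu$ |
|---|---|---|---|
| Dense ($r\gtrsim n^{1/(2\alpha)}$) | $n^{-\alpha/(1+2\alpha)}$ | $n^{-\alpha/(1+\alpha)}$ | $n^{-1/2}$ |
| Sparse ($r$ bounded) | $n^{-\alpha/(3+2\alpha)}$ | $n^{-\alpha/(3+\alpha)}$ | $n^{-\alpha/(2+2\alpha)}$ |

*Table 1: Rates for $\alpha$-Hölder kernels.*

**Remark 3.3.** The proof of Theorem 3.1 uses the Markov property only through the inclusion $K\in\mathcal M$. A bound of the form (1) therefore shows no gain in rate over unconstrained estimation.

### 3.2 Synchronous and noise-free observations

Suppose that every curve is observed exactly at $t_1<\dots<t_p$, and put $S_{jk}=n^{-1}\sum_iX_i(t_j)X_i(t_k)$. Then (4) reduces to $\hat\sigma_k^2=S_{kk}$ and $\hat\beta_{k+1}=S_{k,k+1}/S_{kk}$. Interpolation is taken to be constant beyond the outermost nodes. Let $\mathcal B$ be the $\sigma$-field generated by the band $\{S_{jk}:|j-k|\le1\}$.

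**Theorem 3.4.** *Let $K\in\mathcal M$. For all $n$, $p$, $j$ and $k$,*

$$
\widehat K^{\rm M}(t_j,t_k)=\mathbb E[S_{jk}\mid\mathcal B]. \tag{8}
$$

*If consecutive points of $0,t_1,\dots,t_p,1$ are at most $h$ apart, then*

$$
\|\widehat K^{\rm M}-K\|_{\rm rms}\le\kappa\sqrt{2/n}+w(2h).
$$

For a regular grid with $h=1/p$, this is (1) for the original estimator with its first term removed. The band is the classical sufficient statistic of the Gaussian chain model (Dempster, 1972; Lauritzen, 1996), and Wiesel et al. (2010) study unbiased estimation of the precision matrix in such models. We claim no priority for (8), and prove it directly.

### 3.3 A closed-form variant

Problem (6) is not convex, but it need not be solved to obtain the rates in Table 1. A Markov kernel is determined by its boundary values (Mehr and McFadden, 1965; NP, Appendix B), which can be read from (5). Write

$$
\big(\widetilde K_{1j}\vee n^{-1/2},\ \widetilde K_{jp}\vee n^{-1/2}\big)=\rho_j(\cos\theta_j,\sin\theta_j),\qquad 0<\theta_j<\pi/2.
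$$

Following the rearrangement idea of Chernozhukov et al. (2009), sort the angles as $\theta_{(1)}\le\dots\le\theta_{(p)}$. On $B_j$, set $(\hat g,\hat f)=\rho_j(\cos\theta_{(j)},\sin\theta_{(j)})$. Then define

$$
V(s,t)=\hat f(s\wedge t)\,\hat g(s\vee t),\qquad
\widehat K^{\rm C}=\frac{\langle\widetilde K,V\rangle\vee0}{\|V\|_2^2}\,V.
$$

Since $\hat f/\hat g$ is nondecreasing, $V$ is the covariance of the Markov process $\hat g(t)W(\hat f(t)/\hat g(t))$. Thus $\widehat K^{\rm C}$ is a piecewise constant Markov covariance.

**Proposition 3.5.** *Under the assumptions of Theorem 3.1, there is a constant $A$, depending only on $K$ and $\nu$, such that*

$$
\|\widehat K^{\rm C}-K\|_{\rm rms}\le A\Big[\frac{1+p/r}{\sqrt n}+w\Big(\frac2p\Big)\Big].
$$

## 4 The endpoint characterization

Theorem 5.3 of NP states that a Gaussian process is Markov on an interval, here $[0,1]$, if and only if

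$$
X(0)\perp\!\!\!\perp X(1)\mid X(u)\qquad\text{for all }0<u<1. \tag{9}
$$

Its hypotheses are continuous paths, positive variances, strong local nondeterminism, and a *non-singular correlation structure*. The last requires the operator matrix $(\mathbf R_{ij})$ to be invertible for every partition of the domain into equal intervals $I_i$.

To define this matrix, let $\mathbf K_{ij}$ be the integral operator with kernel $K|_{I_i\times I_j}$. Baker's (1973) cross-correlation operator $\mathbf R_{ij}$ is the unique contraction that vanishes on $\ker\mathbf K_{jj}$, has range orthogonal to $\ker\mathbf K_{ii}$, and satisfies

$$
\mathbf K_{ij}=\mathbf K_{ii}^{1/2}\mathbf R_{ij}\mathbf K_{jj}^{1/2}.
$$

NP invoke this definition, although their display omits the square roots.

**Proposition 4.1.** *If a Gaussian process has continuous paths and positive variance at the midpoint of its domain, then $(\mathbf R_{ij})$ is singular for the partition into two halves. Hence Theorem 5.3 of NP holds vacuously.*

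The reason is that each half of the path determines the midpoint value. The next result shows that even a covariance comparable to that of Brownian motion does not make (9) sufficient. We write $\preceq$ for the positive semidefinite order on kernels.

**Proposition 4.2.** *Let $K_0(s,t)=1+s\wedge t$. There is a centered Gaussian process with continuous paths and covariance $\frac12K_0\preceq K\preceq\frac32K_0$ that satisfies (9) but is not Markov. It is strongly locally nondeterministic: for $t\in I$ and $0<\delta\le1$,*

$$
\operatorname{var}\big(X(t)\mid X(s):|s-t|\ge\delta\big)\ge\delta/4.
$$

## 5 Concluding remarks

Neither sampling regime requires an analysis of how errors propagate through a product. For synchronous noise-free data, the product is a conditional expectation. For irregular data it can be asymptotically biased, and a projection supplies the intended bound.

We have not shown that (7) is optimal. A Markov kernel is described by two univariate functions, so faster rates may be attainable under sparse designs. For testing, Proposition 4.2 shows that the endpoint conditions check a consequence of the Markov property and cannot detect every departure from it.

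## References

Baker, C. R. (1973). Joint measures and cross-covariance operators. *Trans. Amer. Math. Soc.* 186, 273–289.

Blackwell, D. (1947). Conditional expectation and unbiased sequential estimation. *Ann. Math. Statist.* 18, 105–110.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* 96, 559–575.

Dempster, A. P. (1972). Covariance selection. *Biometrics* 28, 157–175.

Doob, J. L. (1953). *Stochastic Processes*. Wiley.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Ann. Statist.* 38, 3321–3351.

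Mammen, E., Marron, J. S., Turlach, B. A. and Wand, M. P. (2001). A general projection framework for constrained smoothing. *Statist. Sci.* 16, 232–248.

Mehr, C. B. and McFadden, J. A. (1965). Certain properties of Gaussian processes and their first-passage times. *J. R. Stat. Soc. B* 27, 505–522.

Naepels, U. and Panaretos, V. M. (2026). Inference for functional data under Markov constraints. arXiv:2604.18229, version of April 2026.

Wiesel, A., Eldar, Y. C. and Hero, A. O. (2010). Covariance estimation in decomposable Gaussian graphical models. *IEEE Trans. Signal Process.* 58, 1482–1492.

Wolfowitz, J. (1957). The minimum distance method. *Ann. Math. Statist.* 28, 75–88.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* 100, 577–590.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Ann. Statist.* 44, 2281–2321.

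## Appendix A: Proofs and technical details

### A.1 The bias of the regression estimator

*Proof of Proposition 2.1.* Both kernels belong to $\mathcal M$. Fix $p$ and $r$. Let $v_k$ and $c_k$ be the expectations of $Z_{ik}^2-\nu^2/m_{ik}$ and $Z_{ik}Z_{i,k+1}$, given that both bins are occupied. They do not depend on the noise, and they are positive because $K\ge1$. By the strong law of large numbers, for $j<k$,

$$
\widehat K^{\rm M}(t_j,t_k)\longrightarrow K^*_{jk}=c_j\prod_{j<l<k}\frac{c_l}{v_l}\quad\text{almost surely.}
$$

Let $Q=[\frac18,\frac14]\times[\frac34,\frac78]$. For large $p$, the nodes $t_j,t_k$ used to interpolate at $(s,t)\in Q$ lie within $2/p$ of $s,t$ and satisfy $k-j-1\ge p/4$.

**First case.** Let $\mu_k$ be the midpoint of $B_k$, so that $c_k=1+\mu_k$. The minimum of two independent uniform points in $B_k$ has mean $\mu_k-1/(6p)$. Expanding $Z_{ik}^2$ therefore gives

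$$
v_k=c_k-\frac{q_p}{6p},\qquad q_p=\mathbb E\Big[1-\frac1{m_{ik}}\ \Big|\ m_{ik},m_{i,k+1}\ge1\Big].
$$

Since $r=p$, we have $q_p\ge\frac12\mathbb P(m_{ik}=2,\ m_{i,k+1}=1)$, and this lower bound tends to $e^{-2}/4$. Also $c_l/v_l\ge1+q_p/(12p)$, because $c_l\le2$. Hence, uniformly on $Q$,

$$
K^*_{jk}\ge c_j(1+q_p/48)\ge K(s,t)+q_p/48-O(1/p).
$$

**Second case.** Each contributing curve has exactly one observation in each of the two bins. Let $\bar\sigma_k$ be the mean of $\sigma$ on $B_k$. Then $c_k=\bar\sigma_k\bar\sigma_{k+1}$, and $v_k$ is the mean of $\sigma^2$ on $B_k$.

On a bin, the terms of $\sigma$ with $2^m<p$ are affine. The other terms sum to $p^{-1/2}(\sigma(pt)-1)$, which is symmetric about the bin's midpoint and so uncorrelated with every affine function. Thus $v_l-\bar\sigma_l^2\ge d/p$, where $d>0$ is the variance of $\sigma$ on $I$. As $1\le\sigma\le3$, we get $\bar\sigma_l^2/v_l\le1-d/(9p)$. Hence, uniformly on $Q$,

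$$
K^*_{jk}=\bar\sigma_j\bar\sigma_k\prod_{j<l<k}\frac{\bar\sigma_l^2}{v_l}\le e^{-d/36}K(s,t)+o(1).
$$

In both cases, for all large $p$, the limiting interpolant differs from $K$ throughout $Q$ by at least a fixed positive amount. This gives $\varepsilon_0$. Now choose such a $p$ with $w(2/p)<\varepsilon_0$ and let $n\to\infty$. By Fatou's lemma, the left side of (1) has lower limit at least $\varepsilon_0$, while the right side tends to $w(2/p)$. ∎

### A.2 Rates of convergence

**Proof of the main result.** Let $\overline K$ be the step function whose value $\overline K_{jk}$ on $B_j\times B_k$ is the mean of $K$ over that cell. Put

$$
\Delta=\sqrt{3/n}\,(\kappa+\nu^2)(1+2p/r).
$$

*Proof of Theorem 3.1.* **Variance.** By (5), $\widetilde K_{jk}$ is an average of $n$ independent copies of a variable $\xi$ with mean $\overline K_{jk}$. We drop the curve index. For $a\ne b$, independence of the errors and the Gaussian fourth-moment formula give

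$$
\mathbb E[Y_a^2Y_b^2\mid\text{times}]=(K(t_a,t_a)+\nu^2)(K(t_b,t_b)+\nu^2)+2K(t_a,t_b)^2\le3(\kappa+\nu^2)^2.
$$

By Cauchy–Schwarz, the same bound holds for $\mathbb E[\,|Y_aY_bY_{a'}Y_{b'}|\mid\text{times}]$ whenever $a\ne b$ and $a'\ne b'$.

Now expand $\xi^2$. In a term with $m$ distinct indices, the indicators confine $m$ independent times to prescribed bins, which has probability at most $p^{-m}$. For each $(a,b)$, the numbers of pairs $(a',b')$ giving $m=2,3,4$ are $2$, $4(r-2)$ and $(r-2)(r-3)$. Therefore

$$
\operatorname{var}\widetilde K_{jk}\le\frac{3(\kappa+\nu^2)^2}{n}\cdot\frac{2p^2+4(r-2)p+(r-2)(r-3)}{r(r-1)}\le\Delta^2. \tag{10}
$$

In particular, $\|\widetilde K-\overline K\|_{\rm rms}\le\Delta$.

**Bias.** On each cell, $K$ takes values in an interval of length at most $w(2/p)$. The cell mean approximates $K$ in $L^2$ at least as well as the midpoint of that interval does. Hence $\|\overline K-K\|_2\le\frac12w(2/p)$.

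**Projection.** Since $K\in\mathcal M$, (6) and the triangle inequality give

$$
\|\widehat K^{\rm P}-K\|_2\le2\|\widetilde K-K\|_2+n^{-1/2}\le2\|\widetilde K-\overline K\|_2+w(2/p)+n^{-1/2}. \tag{11}
$$

Taking root mean squares proves (7).

Finally, cut the segment joining a minimizer and a maximizer of $K$ into $p$ equal pieces. This shows that $\omega\le p\,w(2/p)$, so $p(w(2/p)+\nu^2)\ge\omega+\nu^2$. Together with $1+2p/r\le3(1\vee p/r)$, this turns (7) into (1). ∎

**Proofs of the complementary results.**

*Proof of Corollary 3.2.* Let $F$ be the event that $Y_{i1}=Y_{i2}$ for all $i$. By (10) and (11) with $p=1$, the contribution of $F$ to the root mean square error is at most

$$
\frac{4\sqrt3(\kappa+\nu^2)+1}{\sqrt n}+\omega\,\mathbb P(Y_{11}=Y_{12})^{n/2}.
$$

If $\omega>0$, the continuous function $\mathbb E(X(s)-X(t))^2$ is not identically zero. Then $\mathbb E(Y_{11}-Y_{12})^2>0$, and so $\mathbb P(Y_{11}=Y_{12})<1$. The display is therefore $O(n^{-1/2})$ in all cases, uniformly in $r$, and can be absorbed into $L/\sqrt n$. The complement of $F$ is null if $\omega=\nu=0$. Otherwise Theorem 3.1 bounds its contribution. ∎

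*Proof of Theorem 3.4.* Put $x_l=(X_1(t_l),\dots,X_n(t_l))^\top$, which is almost surely nonzero. By the Gaussian Markov property, $x_{l+1}=\beta_{l+1}x_l+e_{l+1}$ with deterministic $\beta_{l+1}$. The vectors $x_1,e_2,\dots,e_p$ are independent, centered, isotropic Gaussians, and some $e_l$ may vanish.

Fix $j<l<p$. Apply the orthogonal map

$$
H=2x_lx_l^\top/|x_l|^2-\mathrm{Id}
$$

to $x_{l+1},\dots,x_p$, leaving the earlier vectors unchanged. Since $Hx_l=x_l$, this amounts to applying $H$ to $e_{l+1},\dots,e_p$. Conditioning on $x_1,\dots,x_l$ shows that the law of the data is preserved.

The transformation leaves the band unchanged and sends $S_{j,l+1}$ to $2\hat\beta_{l+1}S_{jl}-S_{j,l+1}$. These two integrable variables thus have the same conditional expectation given $\mathcal B$. In other words,

$$
\mathbb E[S_{j,l+1}\mid\mathcal B]=\hat\beta_{l+1}\,\mathbb E[S_{jl}\mid\mathcal B].
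$$

Identity (8) is immediate on the band, and follows everywhere by induction.

Let $S^{\rm lin}$ be the bilinear interpolant of $S$. By linearity, $\widehat K^{\rm M}=\mathbb E[S^{\rm lin}\mid\mathcal B]$, so Jensen's inequality gives

$$
\|\widehat K^{\rm M}-K\|_{\rm rms}\le\|S^{\rm lin}-K\|_{\rm rms}.
$$

The kernel $S^{\rm lin}$ is the empirical covariance of the linearly interpolated curves, which are Gaussian with variances at most $\kappa$. Its pointwise variance is therefore at most $2\kappa^2/n$. Its mean at $(s,t)$ is a convex combination of values $K(t_j,t_k)$ with $|t_j-s|,|t_k-t|\le h$. Its bias is therefore at most $w(2h)$. ∎

*Proof of Proposition 3.5.* Implicit constants depend only on $K$ and $\nu$. By uniform continuity, $K$ is positive near the diagonal. Iterating (2) shows that it is positive everywhere, and hence bounded away from zero.

Put $g(t)=K(0,t)$ and $f(t)=K(t,1)$. Two applications of (2) give

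$$
f(s)g(t)=K(0,1)K(s,t)\qquad\text{for } s\le t.
$$

The inequality $K(s,t)^2\le K(s,s)K(t,t)$ then shows that $f/g$ is nondecreasing. Thus $z=(g,f)=\rho(\cos\theta,\sin\theta)$ has a nondecreasing angle $\theta$, and its radius $\rho$ is bounded away from zero and infinity.

Let $\tilde z$ equal $\rho_j(\cos\theta_j,\sin\theta_j)$ on $B_j$, and put $\eta=\|\tilde z-z\|_2$. By (10),

$$
(\mathbb E\eta^2)^{1/2}\le\sqrt2\,\big(\Delta+w(2/p)+n^{-1/2}\big).
$$

On $B_j$, both $|\rho_j-\rho|$ and $\rho\sin|\theta_j-\theta|$ are at most $|\tilde z-z|$. Since $|\theta_j-\theta|\le\pi/2$, the radii and angles have $L^2$ errors $\lesssim\eta$. Sorting cannot increase the angular error, by the rearrangement inequality applied to the nondecreasing bin means of $\theta$. It follows that $\|\hat f-f\|_2+\|\hat g-g\|_2\lesssim\eta$, and so

$$
\|V/K(0,1)-K\|_2\lesssim\eta+\eta^2.
$$

The ray $\{\lambda V:\lambda\ge0\}$ also contains zero. Its distance from $K$ is therefore $\lesssim\min(1,\eta+\eta^2)\le2\eta$. Finally, $\widehat K^{\rm C}$ is the projection of $\widetilde K$ onto this closed convex set, and such projections are nonexpansive. Hence

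$$
\|\widehat K^{\rm C}-K\|_2\lesssim\|\widetilde K-K\|_2+\eta.
$$

Taking root mean squares completes the proof. ∎

### A.3 The endpoint characterization

*Proof of Proposition 4.1.* A Gaussian process with continuous paths is mean-square continuous, and we may center it. For $i=1,2$, define $T_i:L^2(I_i)\to L^2(\mathbb P)$ by $T_i\varphi=\int_{I_i}\varphi(t)X(t)\,dt$. Then $\mathbf K_{ij}=T_i^*T_j$. The polar decompositions $T_i=U_i\mathbf K_{ii}^{1/2}$ give $\mathbf R_{ij}=U_i^*U_j$.

The midpoint value $\zeta\ne0$ is a mean-square limit of averages of $X$ taken on either side. It therefore lies in the closed range of each $T_i$, and $v_i=U_i^*\zeta$ satisfies $U_iv_i=\zeta$. It follows that $\mathbf R_{ij}v_j=v_i$ for all $i,j$. Thus $(v_1,-v_2)$ is a nonzero null vector. ∎

*Proof of Proposition 4.2.* Choose smooth functions $\varphi$ and $\psi$, compactly supported in $(0,\frac12)$ and $(\frac12,1)$ respectively, with $\|\varphi'\|_2=\|\psi'\|_2=1$. Set

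$$
K(s,t)=K_0(s,t)+\tfrac12\{\varphi(s)\psi(t)+\psi(s)\varphi(t)\}.
$$

The variables $\int_0^1\varphi'(u)\,dW(1+u)$ and $\int_0^1\psi'(u)\,dW(1+u)$ are orthonormal. Their covariances with $W(1+t)$ are $\varphi(t)$ and $\psi(t)$. For any finite families $(a_i)$ and $(s_i)$, Bessel's inequality gives

$$
\Big(\sum_ia_i\varphi(s_i)\Big)^2+\Big(\sum_ia_i\psi(s_i)\Big)^2\le\sum_{i,j}a_ia_jK_0(s_i,s_j).
$$

Since $|xy|\le(x^2+y^2)/2$, we obtain $\frac12K_0\preceq K\preceq\frac32K_0$. So $K$ is a covariance, and its Gaussian process has a continuous version by Kolmogorov's criterion.

Gaussian conditional variances are infima of variances of linear combinations. They are therefore at least half the corresponding conditional variances for $K_0$. The Brownian bridge variance $\delta/2$ gives the stated bound $\delta/4$.

The kernels $K$ and $K_0$ agree on the diagonal and on the boundary of $I^2$. Hence $K(0,1)K(u,u)=K(0,u)K(u,1)$ for all $u$, which is (9). Now choose $s<\frac12<t$ with $\varphi(s)\psi(t)\ne0$. Among the four entries in (2) with $u=\frac12$, only $K(s,t)$ differs from its value under $K_0$. Thus (2) fails, and the process is not Markov. ∎
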